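# Minimax Rates for the Optimal Adversarial Risk via Partial Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

No classifier that faces an adversary can do better than the optimal adversarial risk of the data distribution. This quantity is the value of a transport problem between the two classes, and in practice it is computed by solving that problem on a sample. Pydi and Jog asked how fast the sample value converges. In this work, we determine the rate for distributions with a bounded density on $[0,1]^d$, with no assumption on the labels. For $n$ samples and attacks of radius $r$, the worst-case error is of order $(nr^d)^{-2/(d+1)}$ for Euclidean attacks when $d\ge4$, and $(nr^d)^{-1/d}$ for $\ell_\infty$ attacks when $d\ge3$. We obtain the exponent of every $\ell_p$ norm. We also prove that no estimator improves on these rates, not even by a logarithmic factor. The same rates are optimal for learning a robust classifier, and are attained in polynomial time by a rule built from the marginals of a partial transport plan. Only two low-dimensional cases retain a logarithmic gap.

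## 1. Introduction

In adversarially robust classification, an attacker may move each test input by a distance of at most $r$. The smallest error that any classifier can achieve under such attacks is the *optimal adversarial risk*. It tells us whether the poor robustness of a trained model is a defect of the model or a property of the data. Bhagoji et al. (2019) and Pydi & Jog (2021a) expressed it as a transport problem in which points of opposite classes are paired when they are at most $2r$ apart.

Since the distribution is unknown, this problem is solved on a sample. Pydi & Jog (2021a) left open the speed at which the result approaches its population counterpart. The transport cost involved is discontinuous, so the usual theory of empirical optimal transport does not apply. A second question is whether the sample value is the right estimator at all. For the ordinary Bayes error on a large alphabet it is not, since bias correction saves a logarithmic factor in the sample size (Valiant & Valiant, 2011; Jiao et al., 2018).

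In this work, we address both questions. We use the partial transport formulation of Naram et al. (2025), who study partial domain adaptation. They inflate one sample by a factor $1/\beta$, transport a mass $\alpha$ between the two samples, and read weights off the marginals of the plan. They prove their inequalities on the empirical measures, and only afterwards pass to the population, through a generalization bound for the hypotheses. In this way they never need the empirical measure to be close to the population in a transport distance.

Our upper bound treats the two classes of a single sample in a similar way. Here, skipping the transport comparison with the population improves the exponent. That comparison moves points by at least order $n^{-1/d}$, whereas the error that we find for Euclidean attacks is of order $n^{-2/(d+1)}$.

**Contributions.** We determine the minimax rates for estimating and for attaining the optimal adversarial risk. In particular, our results:

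- give the convergence rate of the empirical transport value for every $\ell_p$ attack, including its dependence on the radius;
- show that, whenever the rate is polynomially slower than $n^{-1/2}$, no estimator beats it by more than a constant factor;
- show that estimating the optimal risk is as hard as learning a classifier that attains it;
- yield a rate-optimal, polynomial-time classifier with no tuning parameter.

The main new ingredient is the lower bound. It rests on the fact that the mass left unmatched by a partial plan can be made to evaluate a deep formula of averages and maxima. The remaining logarithmic gaps are for polyhedral attacks in dimension two and for smooth attacks in dimension three.

## 2. Related Work

The transport representation of the optimal adversarial risk is due to Bhagoji et al. (2019) and Pydi & Jog (2021a). Pydi & Jog (2021b) extended it to unequal class weights. The closest earlier finite-sample result that we know of is by Jog (2021). It bounds the sample complexity for Gaussian-smoothed distributions by comparing the sample with the population and controlling the surface area of parallel sets. Kim & Kwon (2026) study central limit theorems for adversarial training. We are not aware of an earlier minimax lower bound for estimating the optimal adversarial risk.

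On the learning side, Yang et al. (2020) proposed to prune a sample until the classes are $2r$ apart. Bhattacharjee & Chaudhuri (2020) proved consistency results for nonparametric rules trained after such pruning. Zhang et al. (2026) obtain rates that depend on the geometry of the decision boundary. Our model places no condition on that boundary or on the regression function.

Our upper bound combines classical tools. The entropy of convex functions (Bronshtein, 1976) was brought to empirical transport through the semiconcavity of potentials (Chizat et al., 2020; Manole & Niles-Weed, 2024). We use it for the boundaries of dilated sets. The exponents $2/(d+1)$ and $1/d$ are familiar from empirical processes indexed by convex sets and lower layers (Dudley, 1982). The first also appears in the estimation of sets that satisfy a rolling-ball condition (Walther, 1997).

Lower bounds for nonsmooth functionals usually come from two priors with matching moments (Lepski et al., 1999). For transport distances, the bound of Niles-Weed & Rigollet (2022) is a logarithmic factor below the plug-in rate. To avoid such a loss, we compose a simple pair of priors with itself many times. The pair is a form of two-out-of-$m$ secret sharing (Naor & Shamir, 1994; Bogdanov et al., 2016). Composing such pairs is an idea from the study of approximate degree (Sherstov, 2013; Bun & Thaler, 2013). Our contribution is to realize the composition in a transport problem with bounded densities, at a total cost of only a constant factor.

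## 3. Theoretical Results

Section 3.1 fixes the setting. Section 3.2 solves the problem on a fixed sample, and Section 3.3 transfers the solution to the population. Section 3.4 gives the lower bounds. All proofs are in the appendices.

### 3.1. Problem Setup and Proposed Approach

Let $d\ge2$. Attacks are measured in a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $B$, and $|\cdot|$ denotes the Euclidean norm. For $A\subseteq\mathbb R^d$ and $r\in(0,1]$, we write $A^r=A+rB$.

Fix $M\ge2$. Let $\mathcal P$ be the set of distributions of $(X,Y)\in[0,1]^d\times\{+,-\}$ under which $X$ has a density bounded by $M$. For $P\in\mathcal P$, put $\mu_\pm(E)=P(X\in E,\,Y=\pm)$.

A classifier is the set $A\subseteq\mathbb R^d$ on which it predicts $+$. For a fixed $\beta\in(0,1]$, its adversarial risk and the optimal adversarial risk are

$$
R_P(A)=\frac1\beta\,\mu_+\big((A^c)^r\big)+\mu_-(A^r),\qquad R_P^\star=\inf_A R_P(A). \tag{1}
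$$

The usual risk corresponds to $\beta=1$, and smaller values make errors on the positive class more costly. Lemma 3.4 will show that the dilated sets in (1) are Lebesgue measurable for every $A$.

We observe $n$ independent draws from $P$. We denote their empirical distribution by $P_n$, the positive inputs by $x_i$, and the negative inputs by $\tilde x_j$. The measures $\hat\mu_\pm$ give mass $1/n$ to each input of the corresponding class.

**Definition 3.1** (Caffarelli & McCann, 2010; Figalli, 2010). Let $\Gamma_\alpha$ be the set of nonnegative matrices $\Pi$ with total mass $\alpha$, row sums at most $1/(\beta n)$, and column sums at most $1/n$. The partial transport cost with cost function $(\|x-\tilde x\|-2r)_+$ is

$$
\mathbb{PW}_\alpha\big(\tfrac1\beta\hat\mu_+,\hat\mu_-\big)=\min_{\Pi\in\Gamma_\alpha}\sum_{i,j}\big(\|x_i-\tilde x_j\|-2r\big)_+\Pi_{ij}.
$$

Our estimator of $R_P^\star$ is the largest mass that can be transported at no cost:

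$$
\hat\alpha=\max\big\{\alpha\ge0:\ \mathbb{PW}_\alpha\big(\tfrac1\beta\hat\mu_+,\hat\mu_-\big)=0\big\}. \tag{2}
$$

Its accuracy depends on the sharpest part of the unit ball.

**Definition 3.2.** The norm has *exponent* $s\in[1,2]$ if there are constants $c_0,C_0>0$ such that:

1. $\|x+y\|+\|x-y\|\le2+C_0\|y\|^s$ for all $y$ and all $x$ with $\|x\|=1$;
2. for some $u$ with $\|u\|=1$ and some linear hyperplane $V$, we have $\|u+v\|\ge1+c_0|v|^s$ for all $v\in V$ with $|v|\le1$.

The $\ell_p$ norm has exponent $\min\{p,2\}$ for $1\le p<\infty$. Every polyhedral norm, including $\ell_\infty$, has exponent $1$. Both facts are verified in Appendix A.

From now on, the norm has exponent $s$, and we set

$$
\theta=\frac{d-1}{s},\qquad N=nr^d.
$$

The constants $c$ and $C$ may change from line to line. They depend only on $d$, the norm, $M$ and $\beta$.

### 3.2. The Empirical Adversarial Risk

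Let $\Pi^\star$ be a zero-cost plan of mass $\hat\alpha$, with marginals

$$
p_i=\sum_j\Pi^\star_{ij},\qquad q_j=\sum_i\Pi^\star_{ij}.
$$

Let $I$ be the smallest set of positive indices with the following two properties:

- $I$ contains every $i$ with $p_i<1/(\beta n)$;
- if $i\in I$, $\|x_i-\tilde x_j\|\le2r$ and $\Pi^\star_{i'j}>0$, then $i'\in I$.

**Theorem 3.3** (Fixed-sample bound). *For every classifier $A$,*

$$
\hat\alpha\le\sum_i p_i\,\mathbb I\big[x_i\in(A^c)^r\big]+\sum_j q_j\,\mathbb I\big[\tilde x_j\in A^r\big]\le R_{P_n}(A). \tag{3}
$$

*Both inequalities are equalities for $\hat A=\{x_i:i\in I\}^r$.*

The proof, in Appendix B, is the max-flow min-cut argument of Ford & Fulkerson (1956). The marginals identify the positive points that the negative class cannot exhaust, together with the points that compete with them. The classifier $\hat A$ protects exactly these points.

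### 3.3. Generalization Bounds

The infimum in (1) ranges over all sets. However, a classifier enters the risk only through its dilations, and these form a much smaller family. A *bracket* for a set $E$ is a pair of Borel sets $E_-\subseteq E\subseteq E_+$. Its size is the volume of $E_+\setminus E_-$.

**Lemma 3.4.** *For every $\varepsilon\in(0,1]$, there is a family of at most $\exp(Cr^{-d}\varepsilon^{-\theta})$ brackets of size at most $\varepsilon$ that contains a bracket for each set $A^r\cap[0,1]^d$, $A\subseteq\mathbb R^d$.*

The proof is in Appendix C. Combined with Theorem 3.3, the lemma gives the following bound.

**Theorem 3.5** (Upper bound). *For all $P\in\mathcal P$, $n\ge1$ and $r\in(0,1]$,*

$$
\mathbb E\big|\hat\alpha-R_P^\star\big|+\mathbb E\big[R_P(\hat A)-R_P^\star\big]\le C\cdot
\begin{cases}
N^{-1/2}, & d-1<s,\\
N^{-1/2}\log(2+N), & d-1=s,\\
N^{-s/(s+d-1)}, & d-1>s.
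\end{cases} \tag{4}
$$

*Furthermore, $\mathbb P(\hat\alpha>R_P^\star+\varepsilon)\le e^{-2n\beta^2\varepsilon^2}$ for every $\varepsilon>0$.*

The proof is in Appendix D. By the last claim, $\hat\alpha$ is a lower confidence bound for $R_P^\star$ at the parametric rate. The slow part of the error always makes the data look more robust than they are.

Some assumption on $P$ is necessary. Suppose that two equally likely classes are uniform on facing parallel segments at Euclidean distance $2r$, and let $\beta=1$. Then $R_P^\star=1/2$, while $\hat\alpha=0$ almost surely.

### 3.4. Minimax Lower Bounds

Our main result applies to all estimators $\hat R$ and all learning rules $\tilde A$ based on $n$ samples.

**Theorem 3.6** (Lower bound). *There are $c,r_0>0$ with the following property. For every $\kappa\in(0,1)$, all $n\ge n_0(\kappa)$, and all $r$ with $n^{-(1-\kappa)/d}\le r\le r_0$, both*

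$$
\inf_{\hat R}\sup_{P\in\mathcal P}\mathbb E\big|\hat R-R_P^\star\big|
\qquad\text{and}\qquad
\inf_{\tilde A}\sup_{P\in\mathcal P}\mathbb E\big[R_P(\tilde A)-R_P^\star\big]
$$

*are at least $c\max\{N^{-s/(s+d-1)},\,n^{-1/2}\}$.*

The proof is in Appendix E, and we describe its idea here. We cut both classes into small cells, each of which contains a sample point with small constant probability. A cell either leaves some mass unmatched or does not. Unmatched mass is subadditive when groups of cells are placed side by side. When they are stacked in the direction $u$, the leftover of one group absorbs the leftover of the next, and only the maximum survives.

Now consider $m$ bits of which exactly one equals $1$. Compare them with $m$ bits that all equal $1$ with probability $1/m$, and all equal $0$ otherwise. The maximum is very different in the two cases, yet each single bit has the same law. Stacking therefore roughly squares the probability that the sample reveals anything. After $O(\log\log n)$ rounds this probability is negligible, while the losses of the successive rounds are summable.

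**Corollary 3.7.** *In the range of Theorem 3.6, the minimax rates of estimation and of learning are as follows, and are attained by $\hat\alpha$ and $\hat A$.*

| Attack | Dimension | Minimax rate |
|---|---|---|
| $\ell_1$, $\ell_\infty$, any polyhedral norm | $d\ge3$ | $(nr^d)^{-1/d}$ |
| $\ell_p$, $1<p<2$ | $d\ge3$ | $(nr^d)^{-p/(p+d-1)}$ |
| $\ell_p$, $2\le p<\infty$ | $d\ge4$ | $(nr^d)^{-2/(d+1)}$ |
| $\ell_p$, $1<p<\infty$, fixed $r$ | $d=2$ | $n^{-1/2}$ |

*For $(d,s)=(2,1)$ or $(3,2)$ and fixed $r$, the rate lies between $n^{-1/2}$ and $n^{-1/2}\log n$.*

Thus, at a fixed radius and for $d\ge4$, accuracy $\varepsilon$ requires $\Theta(\varepsilon^{-(d+1)/2})$ samples under Euclidean attacks and $\Theta(\varepsilon^{-d})$ samples under $\ell_\infty$ attacks. In the distributions that prove these two lower bounds, the classes have disjoint supports. The ordinary Bayes error is therefore zero, and the difficulty is due to robustness alone.

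## 4. An Algorithm for Robust Classification

Theorem 3.3 translates into the following procedure.

1. Join $x_i$ to $\tilde x_j$ whenever $\|x_i-\tilde x_j\|\le2r$.
2. Compute a maximum flow with capacity $1/(\beta n)$ at each positive point and $1/n$ at each negative point. Its value is $\hat\alpha$.
3. Find $I$ by a graph search that starts from the rows with $p_i<1/(\beta n)$.
4. Predict $+$ at $x$ if and only if $\|x-x_i\|\le r$ for some $i\in I$.

This takes $O(n^2)$ norm evaluations and $O(n^3)$ further operations, and it uses neither $M$ nor $s$. For $\beta=1$, the value $\hat\alpha$ is the empirical bound of Bhagoji et al. (2019), and the search performs a pruning in the sense of Yang et al. (2020). Corollary 3.7 shows that these existing computations are rate-optimal. For $\beta<1$, inflating the positive class gives the same guarantee for the cost-sensitive risk.

## 5. Conclusion

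We determined how fast the empirical transport value converges to the optimal adversarial risk over distributions with bounded density. The exponent is set by the sharpest point of the attack ball. In the nonparametric regime, no bias correction improves the rate, and estimating the optimal risk is no easier than learning a robust classifier.

We did not determine the logarithmic factor in the two critical cases. In the planar case it appears related to the upright matching problem, where a factor $(\log n)^{3/4}$ arises (Leighton & Shor, 1989). We also did not track the dependence of the constants on the dimension.

## References

- Ball, K., Carlen, E. A., and Lieb, E. H. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
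- Bhattacharjee, R. and Chaudhuri, K. When are non-parametric methods robust? *ICML*, 2020.
- Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford Univ. Press, 2013.
- Bronshtein, E. M. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- Bun, M. and Thaler, J. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *ICALP*, 2013.
- Caffarelli, L. A. and McCann, R. J. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. Math.*, 2010.
- Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X., and Peyré, G. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.
- Dudley, R. M. Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. Verw. Gebiete*, 1982.
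- Figalli, A. The optimal partial transport problem. *Arch. Ration. Mech. Anal.*, 2010.
- Ford, L. R. and Fulkerson, D. R. Maximal flow through a network. *Canad. J. Math.*, 1956.
- Jiao, J., Han, Y., and Weissman, T. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.
- Jog, V. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. *IEEE Trans. Inf. Theory*, 2021.
- Kim, J. and Kwon, D. Statistical inference for adversarial training: Central limit theorems via optimal transport. arXiv:2609.22240, 2026.
- Leighton, T. and Shor, P. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 1989.
- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- Manole, T. and Niles-Weed, J. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 2024.
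- Naor, M. and Shamir, A. Visual cryptography. *EUROCRYPT*, 1994.
- Naram, J., Hellström, F., Wang, Z., Jörnsten, R., and Durisi, G. Theoretical performance guarantees for partial domain adaptation via partial optimal transport. *ICML*, 2025.
- Niles-Weed, J. and Rigollet, P. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- Pydi, M. S. and Jog, V. Adversarial risk via optimal transport and optimal couplings. *IEEE Trans. Inf. Theory*, 2021a.
- Pydi, M. S. and Jog, V. The many faces of adversarial risk. *NeurIPS*, 2021b.
- Sherstov, A. A. Approximating the AND-OR tree. *Theory of Computing*, 2013.
- Valiant, G. and Valiant, P. The power of linear estimators. *FOCS*, 2011.
- Walther, G. Granulometric smoothing. *Ann. Statist.*, 1997.
- Yang, Y.-Y., Rashtchian, C., Wang, Y., and Chaudhuri, K. Robustness for non-parametric classification: A generic attack and defense. *AISTATS*, 2020.
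- Zhang, Y., Peng, J., and Yang, Y. Nonparametric classification under adversarial attacks: Decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.

## A. Preliminaries

We use two published results.

**Fact A.1** (Bronshtein, 1976). *For $\varepsilon\in(0,1]$, the convex functions on $[-1,1]^k$ that are bounded by $1$ and $1$-Lipschitz have an $\varepsilon$-net in the supremum norm with at most $\exp(C_k\varepsilon^{-k/2})$ elements.*

**Fact A.2** (Boucheron et al., 2013, Cor. 2.6 with Bernstein's inequality). *If $W$ functions satisfy $|f|\le1$ and $Pf^2\le\sigma^2$, then, for an absolute constant $C$,*

$$
\mathbb E\max_f|P_nf-Pf|\le C\Big(\sigma\sqrt{\log(2W)/n}+\log(2W)/n\Big).
$$

**Lemma A.3.** *Polyhedral norms have exponent $1$. For $1\le p<\infty$, the $\ell_p$ norm has exponent $\min\{p,2\}$.*

*Proof.* For a polyhedral norm, the first condition of Definition 3.2 is the triangle inequality. Let $u$ be a vertex of $B$, and let $u+V$ be a supporting hyperplane that meets $B$ only at $u$. On $V$, the function $\|u+v\|-1$ is convex, piecewise linear, and positive except at $0$. Hence it is at least $c_0|v|$.

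For $1\le p\le2$, the first condition follows from Clarkson's inequality $\|x+y\|^p+\|x-y\|^p\le2\|x\|^p+2\|y\|^p$. For the second, take $u=e_d$ and $V=e_d^\perp$, so that $\|u+v\|=(1+\|v\|^p)^{1/p}$.

For $2\le p<\infty$, the first condition follows from $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2(p-1)\|y\|^2$ (Ball et al., 1994). For the second, let $u$ maximize $|\cdot|$ on $B$ and take $V=u^\perp$. Then $\|u+v\|\ge|u+v|/|u|=(1+|v|^2/|u|^2)^{1/2}$. ∎

The next lemma expresses the optimal risk through the *deficiency* $D_P$, which is the dual form of the mass that a partial plan leaves unmatched.

**Lemma A.4.** *For $P\in\mathcal P$, we have $R_P^\star=\mu_+(\mathbb R^d)/\beta-D_P$, where*

$$
D_P=\sup_S\Big\{\frac1\beta\mu_+(S)-\mu_-(S^{2r})\Big\}
$$

*and $S$ ranges over the measurable subsets of $[0,1]^d$.*

*Proof.* Given $A$, put $S=[0,1]^d\setminus(A^c)^r$. Then $S^r\subseteq A$, and so $S^{2r}\subseteq A^r$. Hence $R_P(A)\ge\mu_+(S^c)/\beta+\mu_-(S^{2r})$. Conversely, given $S$, put $A=S^r$. Then $S$ is disjoint from $(A^c)^r$ and $A^r=S^{2r}$, which gives the reverse inequality. ∎

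## B. Proof of Theorem 3.3

If $\Pi^\star_{ij}>0$, the midpoint of $x_i$ and $\tilde x_j$ is within distance $r$ of both points. It lies either in $A$ or in $A^c$. Therefore

$$
1\le\mathbb I[x_i\in(A^c)^r]+\mathbb I[\tilde x_j\in A^r].
$$

Multiplying by $\Pi^\star_{ij}$ and summing gives the first inequality in (3). The second follows from $p_i\le1/(\beta n)$ and $q_j\le1/n$.

Let $I'$ be the set of indices $j$ such that $\|x_i-\tilde x_j\|\le2r$ for some $i\in I$. Each $j\in I'$ is reached from a row with $p_i<1/(\beta n)$ by a simple path that alternates between pairs at distance at most $2r$ and pairs with $\Pi^\star>0$. Suppose that $q_j<1/n$. Adding a small amount of mass on the pairs of the first kind, and removing it from those of the second kind, would give a zero-cost plan of larger mass. Hence $q_j=1/n$ for all $j\in I'$.

By construction, the rows in $I$ send mass only to $I'$, and the columns in $I'$ receive mass only from $I$. The rows outside $I$ satisfy $p_i=1/(\beta n)$. Thus

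$$
\hat\alpha=\sum_{i\notin I}p_i+\sum_{j\in I'}q_j=\frac{\#\{i\notin I\}}{\beta n}+\frac{\#I'}{n}\ge R_{P_n}(\hat A).
$$

In the last step, we used that $x_i\notin(\hat A^c)^r$ for $i\in I$, and that $\tilde x_j\in\hat A^r$ only for $j\in I'$. Together with (3), this proves the claim. ∎

## C. Proof of Lemma 3.4

We first treat the case $r=1$ and $\emptyset\ne A\subseteq\frac12B$. For $a\in\frac12B$, let $\gamma_a$ be the gauge of $a+B$. That is, $\gamma_a(x)$ is the unique $\lambda\ge0$ with $\|x-\lambda a\|=\lambda$. Since $\frac12B\subseteq a+B\subseteq\frac32B$, the function $\gamma_a$ is convex, positively homogeneous, and $2$-Lipschitz for $\|\cdot\|$, and $\gamma_a(x)\ge\frac23\|x\|$. With $f=\inf_{a\in A}\gamma_a$,

$$
\{f<1\}\subseteq A^1\subseteq\{f\le1\}. \tag{5}
$$

**Smoothness of the gauges.** Let $x$ lie on the boundary $\Sigma$ of $[-1,1]^d$, and let $y\in\mathbb R^d$. Put

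$$
\lambda=\gamma_a(x),\qquad\lambda_\pm=\gamma_a(x\pm y),\qquad\bar\lambda=\tfrac12(\lambda_++\lambda_-).
$$

Then $\lambda\ge c$ and $0\le\bar\lambda-\lambda\le2\|y\|$. We claim that $\bar\lambda-\lambda\le C\|y\|^s$. This is immediate if $\|y\|>\lambda/2$.

Otherwise, set $w=x-\bar\lambda a$ and $e=y-\frac12(\lambda_+-\lambda_-)a$. We have $\|w\pm e\|=\lambda_\pm$ and $\|e\|\le2\|y\|$. Moreover, $\big|\|w\|-\lambda\big|\le\frac12(\bar\lambda-\lambda)$, so that $\|w\|\ge\lambda/2$. Hence

$$
2\bar\lambda=\|w+e\|+\|w-e\|\le2\|w\|+C_0\|e\|^s\|w\|^{1-s}\le2\lambda+(\bar\lambda-\lambda)+C\|y\|^s.
$$

Here, the first inequality is the first condition of Definition 3.2 after rescaling. Rearranging proves the claim.

Let $\xi_{a,x}$ be a subgradient of $\gamma_a$ at $x$. It satisfies $|\xi_{a,x}|\le C$ and $\gamma_a(x-y)\ge\gamma_a(x)-\xi_{a,x}\cdot y$. Combining this with the claim, we find a constant $C'\ge1$ such that, for every $\varepsilon\in(0,1]$,

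$$
\gamma_a(x+y)-\gamma_a(x)-\xi_{a,x}\cdot y\le C'|y|^s\le\varepsilon+\Lambda|y|^2,\qquad\Lambda=(C')^{2/s}\varepsilon^{1-2/s}\ge1. \tag{6}
$$

The second inequality is checked separately for $C'|y|^s\le\varepsilon$ and for $C'|y|^s>\varepsilon$.

**Reduction to convex functions.** On a face $F$ of $[-1,1]^d$, define

$$
\tilde f(z)=\inf_{a\in A,\ x\in F}\big\{\gamma_a(x)+\xi_{a,x}\cdot(z-x)+\varepsilon+\Lambda|z-x|^2\big\}.
$$

By (6), $f\le\tilde f$. Choosing $x=z$ gives $\tilde f\le f+\varepsilon$. The function $\Lambda|z|^2-\tilde f(z)$ is a supremum of affine functions whose coefficients are at most $C\Lambda$ in absolute value. By Fact A.1, such functions have an $\varepsilon$-net of log-cardinality at most

$$
C(\Lambda/\varepsilon)^{(d-1)/2}\le C\varepsilon^{-\theta}.
$$

Doing this on all $2d$ faces, we obtain $\exp(C\varepsilon^{-\theta})$ Borel functions on $\Sigma$, one of which, say $g$, is within $2\varepsilon$ of $f$. By (5), the sets

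$$
\{\rho z:z\in\Sigma,\ \rho\ge0,\ \rho(g(z)+2\varepsilon)<1\},\qquad\{\rho z:z\in\Sigma,\ \rho\ge0,\ \rho(g(z)-2\varepsilon)\le1\}
$$

form a bracket for $A^1$. Since $f\ge c$ on $\Sigma$, its size is at most $C\varepsilon$ whenever $\varepsilon$ is below a constant.

**General sets.** Only the points of $A$ within distance $r$ of the cube affect $A^r\cap[0,1]^d$. This neighborhood is covered by $Cr^{-d}$ translates of $\frac r2B$. After rescaling, the dilation of the part of $A$ in each translate has a bracket of size $C\varepsilon r^d$, taken from a family of size $\exp(C\varepsilon^{-\theta})$. We add the empty bracket to each family. Taking unions gives $\exp(Cr^{-d}\varepsilon^{-\theta})$ brackets of size $C\varepsilon$, and rescaling $\varepsilon$ completes the proof. Since $\varepsilon$ is arbitrary, each set $A^r\cap[0,1]^d$ is Lebesgue measurable. ∎

## D. Proof of Theorem 3.5

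We may assume that $N\ge1$, since (4) is trivial otherwise. Let $\Delta=\sup_A|R_{P_n}(A)-R_P(A)|$. By Theorem 3.3,

$$
|\hat\alpha-R_P^\star|\le\Delta,\qquad R_P(\hat A)-R_P^\star\le2\Delta.
$$

It therefore suffices to bound the supremum of $|\hat\mu(E)-\mu(E)|$ over the sets $E=A^r\cap[0,1]^d$, for $\mu\in\{\mu_+,\mu_-\}$.

By Lemma 3.4, for each $k\ge1$ there is a family of $\exp(Cr^{-d}2^{k\theta})$ brackets whose gaps have $\mu$-measure at most $2^{-k}$. Let $U_k$ be the upper set of a bracket for $E$ from this family, and let $U_0=[0,1]^d$. For every integer $K\ge0$,

$$
(\hat\mu-\mu)(E)\le2^{-K}+(\hat\mu-\mu)(U_0)+\sum_{k=1}^K(\hat\mu-\mu)\big(\mathbb I_{U_k}-\mathbb I_{U_{k-1}}\big).
$$

The $k$th increment is bounded by $1$ and has second moment at most $3\cdot2^{-k}$. It ranges over at most $\exp(Cr^{-d}2^{k\theta})$ functions. The lower sets of the brackets give an analogous bound on $(\mu-\hat\mu)(E)$. By Fact A.2, $\Delta$ is therefore dominated by a random variable with mean at most

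$$
C\Big(2^{-K}+N^{-1/2}\sum_{k=0}^K2^{k(\theta-1)/2}+\frac{2^{K\theta}}{N}\Big).
$$

We choose $K=\lceil(\log_2N)/(1+\theta)\rceil$. The first and third terms are then at most $CN^{-1/(1+\theta)}$. The middle term is at most $CN^{-1/2}$ if $\theta<1$, at most $(K+1)N^{-1/2}$ if $\theta=1$, and at most $CN^{-1/(1+\theta)}$ if $\theta>1$. Since $1/(1+\theta)=s/(s+d-1)$, this proves (4).

Finally, $\hat\alpha\le R_{P_n}(A)$ for every fixed $A$, and $R_{P_n}(A)$ is an average of independent variables in $[0,1/\beta]$. We apply Hoeffding's inequality and let $R_P(A)$ decrease to $R_P^\star$ to obtain the last claim. ∎

## E. Proof of Theorem 3.6

Sections E.1 to E.6 prove the bound $cN^{-1/(1+\theta)}$ for estimation. Section E.7 proves the remaining claims.

### E.1. Coordinates

Let $u$ and $V$ be as in Definition 3.2. By convexity, $\|u+v\|\ge1$ on all of $V$, and in particular $u\notin V$. Applying the first condition with $x=u$ and using $\|u-v\|\ge1$, we obtain

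$$
1+c_0|v|^s\le\|u+v\|\le1+C|v|^s\qquad(v\in V,\ |v|\le1). \tag{7}
$$

We identify $V$ isometrically with $\mathbb R^{d-1}$ and work in the box $\Omega=[0,\frac1{2\sqrt d}]^{d-1}\times[0,\frac12]$. For a point $(v,h)\in\Omega$, we call $v$ its horizontal position and $h$ its height. Given a base point $z\in\mathbb R^d$, positive and negative points are placed at

$$
T_+(v,h)=z+2r(v+hu),\qquad T_-(v,h)=z+2r\big(v+(1+h)u\big).
$$

The two images of $\Omega$ are disjoint. Both maps multiply volumes by $j_0(2r)^d$, where $j_0>0$ is the Euclidean distance from $u$ to $V$.

We say that a positive point $(v,h)$ and a negative point $(v',h')$ are *linked* if their images are at most $2r$ apart. This means that

$$
\|(1-h+h')u+v'-v\|\le1.
$$

Here $1-h+h'\in[\frac12,\frac32]$ and $|v'-v|\le\frac12$. Dividing by $1-h+h'$ and using (7), we find constants $0<c_1\le1\le C_1$ such that

$$
h-h'\ge C_1|v-v'|^s\ \Longrightarrow\ \text{linked}\ \Longrightarrow\ h-h'\ge c_1|v-v'|^s. \tag{8}
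$$

### E.2. Cells and Their Deficiency

Let $t>0$ be a small parameter, fixed in (11) below. A *cell* is a translate of $[0,t^{1/s}]^{d-1}\times[0,t]$. Each of its two open halves, upper and lower, has volume $\sigma=t^{1+\theta}/2$. A cell has one of two states:

- in state $0$, its upper half is positive and its lower half is negative;
- in state $1$, its lower half is positive and its upper half is negative.

A *configuration* is a finite set of disjoint cells in $\Omega$ together with their states. Its deficiency is

$$
D=\sup_S\{\operatorname{vol}(S)-\operatorname{vol}(\operatorname{link}(S))\}.
$$

Here, $S$ ranges over the measurable sets of positive points, and $\operatorname{link}(S)$ is the set of negative points of the configuration that are linked to some point of $S$. We use three rules.

**Cell rule.** A single cell has $D\le\sigma$, and in state $0$ it has $D=0$. Indeed, in state $0$, the set $\operatorname{link}(S)$ contains $S$ shifted down by $t/2$, by (8).

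**Sum rule.** The deficiency of a disjoint union of configurations is at most the sum of their deficiencies. This follows by intersecting $S$ with each part and ignoring the links between parts.

**Maximum rule.** Suppose that configurations $\mathcal C_1,\dots,\mathcal C_m$ are disjoint, and that every positive point of $\mathcal C_i$ is linked to every negative point of $\mathcal C_{i'}$ whenever $i>i'$. Then their union has deficiency at most $\max_iD(\mathcal C_i)$.

To see this, let $i$ be the largest index such that $S$ meets $\mathcal C_i$. Then $\operatorname{link}(S)$ contains all negative points of $\mathcal C_1,\dots,\mathcal C_{i-1}$. Their volume equals the positive volume of these configurations, so these configurations make a nonpositive contribution. The contribution of $\mathcal C_i$ is at most $D(\mathcal C_i)$.

### E.3. Blocks

A block of level $\ell$ occupies a box of horizontal side $w_\ell$ and height $H_\ell$. We put

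$$
g_\ell=(H_\ell/c_1)^{1/s},\qquad\rho_\ell=w_\ell+g_\ell.
$$

An *array* of level-$\ell$ blocks is a cubic horizontal grid of such blocks, all at the same height, with spacing $\rho_\ell$. Distinct blocks of an array are at horizontal distance at least $g_\ell$.

A level-$0$ block is a cell. For $\ell\ge1$, let $m=m_\ell=2^{\ell+3}$ and define:

- a *plate*, as an array of level-$(\ell-1)$ blocks with $m^5$ blocks per side;
- the *groups* of a plate, as its partition into subarrays with $m^3$ blocks per side;
- a *level-$\ell$ block*, as $m$ plates placed exactly above one another with vertical spacing $2\tau_\ell$, where $\tau_\ell=C_1(\sqrt d\,m^3\rho_{\ell-1})^s$.

Thus $w_\ell=m^5\rho_{\ell-1}$ and $H_\ell=2m\tau_\ell$. Since $H_{\ell-1}\le\rho_{\ell-1}^s\le\tau_\ell$, consecutive plates are separated by a vertical gap of at least $\tau_\ell$. A group has horizontal diameter at most $\sqrt d\,m^3\rho_{\ell-1}$. By (8), the maximum rule therefore applies to any $m$ groups of a block that lie above one another.

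The empty margins have a bounded total effect. Indeed,

$$
g_\ell=(2mC_1/c_1)^{1/s}\sqrt d\,m^3\rho_{\ell-1}\le Cm^4\rho_{\ell-1},
$$

and so $\rho_\ell\le m_\ell^5\rho_{\ell-1}(1+C/m_\ell)$. Since $\sum_{\ell\ge1}1/m_\ell=1/8$, we obtain, for every depth $L$,

$$
\rho_L\le CQ_Lt^{1/s},\qquad Q_L=\prod_{\ell=1}^Lm_\ell^5. \tag{9}
$$

A *column* is a maximal set of cells with the same horizontal projection. A level-$L$ block has $Q_L^{d-1}$ columns.

### E.4. Two Priors with Different Deficiencies

Given a bit for a block, we generate the states of its cells recursively. At level $0$, the state equals the bit. At level $\ell\ge1$, we first assign bits to the $m=m_\ell$ plates:

- if the block has bit $1$, one uniformly chosen plate receives bit $1$, and the others receive bit $0$;
- if the block has bit $0$, all plates receive bit $1$ with probability $1/m$, and otherwise all receive bit $0$.

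Each sub-block then takes the bit of its plate and is generated independently. Note that each plate has bit $1$ with probability $1/m$, whatever the bit of the block.

**Lemma E.1.** *Consider an array of level-$L$ blocks in $\Omega$ with $k$ columns in total, generated independently from a common bit. If the bit is $1$, then $D\ge k\sigma$ always. If the bit is $0$, then $\mathbb ED\le\frac3{16}k\sigma$.*

*Proof.* Suppose that the bit is $1$. In each column, follow the chosen plate at every level, starting from level $L$. This leads to a cell in state $1$, which we call planted. For a column $a$, let $\phi(a)$ be the height of the middle of its planted cell. Let $S$ consist of the positive points that lie below $\phi(a)$ in their column $a$.

We claim that a point $(v,h)\in S$ in column $a$ is not linked to any negative point $(v',h')$ in a column $a'$ with $h'>\phi(a')$. If $a=a'$, then $h<h'$, and the claim follows from (8). Otherwise, let $\ell$ be the largest level at which the two planted cells lie in distinct blocks. These two blocks belong to the same array. Hence

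$$
h-h'<\phi(a)-\phi(a')\le H_\ell=c_1g_\ell^s\le c_1|v-v'|^s,
$$

and the claim again follows from (8).

Thus $\operatorname{link}(S)$ lies below $\phi$ in every column. Each cell beneath a planted cell has positive and negative volume $\sigma$. Below $\phi$, the planted cell has positive volume $\sigma$ and no negative volume. Therefore $D\ge k\sigma$.

For the second claim, define the *normalized deficiency* of a block as its deficiency divided by $\sigma Q_\ell^{d-1}$, where $\ell$ is its level and $Q_0=1$. The *score* of a group is the average normalized deficiency of its sub-blocks. By the sum and maximum rules, the normalized deficiency of a block is at most the average, over the horizontal positions of the groups, of the largest of the $m$ scores at that position. By the cell rule and induction, all normalized deficiencies lie in $[0,1]$.

Let $b_\ell$ be the expected normalized deficiency of a level-$\ell$ block with bit $0$, so that $b_0=0$. Condition on the event that all its plates have bit $0$. Each score is then an average of at least $m^3$ independent variables in $[0,1]$ with mean $b_{\ell-1}$. Its variance is at most $1/(4m^3)$. The expected maximum of $m$ scores is therefore at most

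$$
b_{\ell-1}+\sqrt{m\cdot\frac1{4m^3}}=b_{\ell-1}+\frac1{2m}.
$$

The complementary event has probability $1/m$. Hence $b_\ell\le b_{\ell-1}+3/(2m_\ell)$, and so $b_L\le3/16$. A final use of the sum rule completes the proof. ∎

### E.5. What the Sample Reveals

Fix a set of cells, which we call *occupied*. A level-$0$ block is *exposed* if it is occupied. A block of level $\ell\ge1$ is exposed if at least two of its plates contain an exposed sub-block.

**Lemma E.2.** *If a block is not exposed, the joint law of the states of its occupied cells does not depend on its bit.*

*Proof.* We use induction on the level. At level $0$, there is no occupied cell. At a higher level, at most one plate contains an exposed sub-block. Given the plate bits, the sub-blocks are independent. By induction, the law of the occupied states in any other plate does not depend on the bit of that plate. The joint law therefore depends on the plate bits only through the bit of the exceptional plate, if there is one. That bit equals $1$ with probability $1/m_\ell$ in both cases. ∎

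**Lemma E.3.** *There is a constant $W$, depending only on $d$, with the following property. Suppose that each of $n$ independent sample points falls in any given cell with probability $\omega$, and call a cell occupied if it receives a point. Then a level-$L$ block is exposed with probability at most $(Wn\omega)^{2^L}$.*

*Proof.* A *witness* for a cell is the cell itself. A witness for a block of higher level is the union of witnesses for two sub-blocks in distinct plates. A level-$\ell$ witness has $2^\ell$ distinct cells, and an exposed block has a witness whose cells are all occupied.

A level-$\ell$ block has $k_\ell=m_\ell^{5(d-1)+1}$ sub-blocks. Its number $W_\ell$ of witnesses thus satisfies $W_\ell\le(k_\ell W_{\ell-1})^2$, with $W_0=1$. It follows that

$$
W_L^{2^{-L}}\le\prod_{\ell\ge1}k_\ell^{\,2^{1-\ell}}=:W<\infty. \tag{10}
$$

Distinct cells can only be occupied by distinct sample points. A given witness is therefore fully occupied with probability at most $(n\omega)^{2^L}$. A union bound over the witnesses proves the lemma. ∎

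### E.6. The Lower Bound for Estimation

We choose $t$ and $L$ by

$$
\omega:=(1+\beta)j_0(2r)^d\sigma=\frac1{eWn},\qquad L=\lceil\log_2(2\ln n)\rceil. \tag{11}
$$

Since $\sigma=t^{1+\theta}/2$, the parameter $t$ is a constant multiple of $N^{-1/(1+\theta)}$.

We have $\log Q_L=O((\log\log n)^2)$, while $N\ge n^\kappa$. By (9), for $n\ge n_0(\kappa)$, we get $\rho_L\le1/(2\sqrt d)$ and $H_L\le\rho_L^s\le1/2$. The box $\Omega$ therefore contains an array of level-$L$ blocks with at least $1/(4\sqrt d\,\rho_L)$ blocks per side. Using (9) again, its number of columns is

$$
k\ge\Big(\frac{Q_L}{4\sqrt d\,\rho_L}\Big)^{d-1}\ge ct^{-\theta}. \tag{12}
$$

**The distributions.** For small enough $r_0$ and $r\le r_0$, we can place $Z\ge cr^{-d}$ copies of $T_+(\Omega)\cup T_-(\Omega)$ in the part of the unit cube whose first coordinate is at most $1/4$. We do so with the copies at distance more than $2r$ from one another, and from the half of the cube whose first coordinate is at least $1/2$. Each copy carries the array above.

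Given the states of all cells, let $\mu_+$ have density $\beta$ on the images of the positive halves, and let $\mu_-$ have density $1$ on the images of the negative halves. The remaining probability is spread uniformly over the other half of the cube, with label $-$. The density of $X$ is at most $2$, so this distribution belongs to $\mathcal P$.

Each cell has probability $\omega$ in either state, and $\mu_+(\mathbb R^d)$ does not depend on the states. The inflated measure $\mu_+/\beta$ has density $1$ on its support, and there are no links outside the individual copies. Hence $D_P$ equals $j_0(2r)^d$ times the sum of the deficiencies of the $Z$ arrays. Put

$$
\mathfrak m=Z\,k\,j_0(2r)^d\sigma\ge ct,
$$

where the inequality follows from (12).

For $b\in\{0,1\}$, prior $b$ generates all level-$L$ blocks independently from the bit $b$. By Lemma E.1 and Markov's inequality:

- under prior $1$, we always have $D_P\ge\mathfrak m$;
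- under prior $0$, we have $D_P\le\frac34\mathfrak m$ with probability at least $\frac34$.

**Indistinguishability.** For each sample point, record the cell into which it falls, or that it falls in no cell. This record is independent of the states and has the same law under both priors. Given the record, the law of the sample depends only on the states of the occupied cells. By Lemma E.2, the conditional laws of the sample under the two priors coincide unless some level-$L$ block is exposed.

There are at most $1/\omega=eWn$ such blocks. By Lemma E.3 and (11), each is exposed with probability at most $e^{-2^L}\le n^{-2}$. The total variation distance between the two laws of the sample is thus at most $eW/n$, which is below $1/4$ for large $n$.

**Conclusion.** By Lemma A.4, an estimator $\hat R$ gives an estimator of $D_P$ with the same error. Test between the priors by comparing the latter with $\frac78\mathfrak m$. The two error probabilities of any test sum to at least $3/4$. An error implies that $|\hat R-R_P^\star|\ge\mathfrak m/8$, except on an event of probability at most $1/4$ under prior $0$. Under one of the priors, the event $|\hat R-R_P^\star|\ge\mathfrak m/8$ therefore has probability at least $1/4$. Hence

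$$
\sup_{P\in\mathcal P}\mathbb E|\hat R-R_P^\star|\ge\frac{\mathfrak m}{32}\ge cN^{-s/(s+d-1)}. \tag{13}
$$

### E.7. The Parametric Term and the Bound for Learning

Let $X$ be uniform on the cube, and let $Y$ be independent of $X$ with $P(Y=+)=\pi$. For a classifier $A$, let $a_+$ and $a_-$ be the volumes of $(A^c)^r$ and $A^r$ within the cube. Then

$$
a_++a_-\ge1,\qquad R_P(A)=\frac\pi\beta a_++(1-\pi)a_-,\qquad R_P^\star=\min\Big\{\frac\pi\beta,1-\pi\Big\}.
$$

Take $\pi_1=\frac\beta{1+\beta}+\delta$ and $\pi_2=\frac\beta{1+\beta}-2\delta$, with $\delta=c/\sqrt n$. For small $c$, the Kullback–Leibler divergence between the two laws of the sample is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The two optimal risks differ by at least $\delta$. The excess risk of $A$ is at least $2\delta a_+$ under $\pi_1$ and at least $2\delta a_-$ under $\pi_2$, so the two excess risks sum to at least $2\delta$. Le Cam's two-point argument now gives the lower bound $c/\sqrt n$ for both estimation and learning.

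Finally, let $\tilde A$ be a learning rule with worst-case expected excess risk $e_n$. Given $2n$ samples, train it on the first $n$ and report its empirical risk on the remaining $n$. This estimates $R_P^\star$ with expected error at most $e_n+1/(2\beta\sqrt n)$. Applying (13) with sample size $2n$, we obtain

$$
c\,(2N)^{-s/(s+d-1)}\le e_n+\frac1{2\beta\sqrt n}\le Ce_n,
$$

where the last step uses $e_n\ge c/\sqrt n$. This completes the proof of Theorem 3.6. Corollary 3.7 follows by combining it with Theorem 3.5 and Lemma A.3. ∎
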